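# Proportionality under Implication Constraints: The Optimal Loss for Consistent Ballots on Binary Issues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study public decisions on issues linked by implications, where every ballot is itself a feasible outcome. Chingoma, Grandi and Novaro (2024) state that, under a $k$-restrictive constraint, agreeing groups can be given their proportional share up to an additive loss of $k-1$. For binary issues we reduce the loss to $k/2$ and show that this is optimal. Our rule runs in polynomial time and guarantees the *average* satisfaction of every agreeing group. It loses only $c/2$, where $c\le k$ is the largest number of logically equivalent decisions, so the loss can be $1/2$ when $k$ is arbitrarily large. For larger domains we obtain a loss below $c$ if the implications are closed under contraposition. Without that condition the earlier statement is false: no loss depending only on $k$ is achievable. If one change can force changes on up to $r$ issues, the best multiplicative guarantee is then $\Theta(1/r)$.

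## 1 Introduction

A housing cooperative is voting on the renovation of its building. Solar panels require a new roof, a roof terrace excludes solar panels, and a lift and its shaft can only be approved together. Each resident submits a plan that respects these dependencies. If a third of the residents agree on thirty items, they may expect to have their way about ten times. How much of this entitlement can the dependencies take away?

Chingoma, Grandi and Novaro (2024) formalise the question through the axiom $\mathrm{agrEJR}_{\mathcal C}$. They consider $k$-restrictive constraints, under which one change forces at most $k-1$ others. Their main theorem states that, for consistent ballots and arbitrary domains, the rule Greedy MeCorA meets the axiom up to an additive loss of $k-1$. No running time is given for that rule. Their local search rule, which is polynomial for fixed $k$, is stated to lose a further factor of $2/(k+1)$.

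Our main result (Theorem 8) strengthens their theorem for consistent ballots and *reversible* constraints. These are the constraints whose implications are closed under contraposition, and they include all implication constraints on binary issues.

- **The loss.** For binary issues it drops from $k-1$ to $k/2$, and no rule does better.
- **The parameter.** We replace $k$ by the size $c\le k$ of the largest set of equivalent decisions. Long chains of prerequisites cost nothing.
- **The guarantee.** It holds for the average member of every agreeing group, whether or not the group has a deviation.
- **The running time.** It is polynomial even when $k$ is unbounded.

Some restriction of the earlier statement is unavoidable, since we show that it fails for general implications on non-binary issues (Theorem 13). Table 1 collects the results.

| Ballots | Implication constraint | Achievable | Not always achievable |
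|---|---|---|---|
| consistent | binary issues | loss $c/2\le k/2$ (Cor. 9) | any smaller loss (Prop. 10) |
| consistent | reversible, any domains | loss below $c\le r$ (Cor. 9) | loss below $c(1-1/q)$ with $q$ alternatives (Prop. 10) |
| consistent | arbitrary | factor $1/r$ with loss $r$ (Prop. 14) | factor above $8/(r+1)$ with any loss, $r\ge8$ (Thm. 13) |
| arbitrary | binary issues, $k=2$ | | any positive factor with any loss (Prop. 15) |

*Table 1: Guarantees for $\mathrm{agrEJR}_{\mathcal C}$. The reach $r\le k$ counts the issues involved in a forced change.*

Section 2 reviews related work and Section 3 presents the model. Section 4 treats reversible constraints, Section 5 shows what happens without our assumptions, and Section 6 concludes.

## 2 Related Work

Extended justified representation (EJR) and its link to Proportional Approval Voting (PAV) are due to Aziz et al. (2017). Aziz et al. (2018) introduced local search for PAV and analysed its average satisfaction. Unconstrained public decisions were studied by Freeman et al. (2020), Skowron and Górecki (2022), Chandak et al. (2024) and Teh (2026). There, PAV meets the entitlement of an agreeing group up to one issue. We are not aware of an earlier bound of $1/2$, even for unconstrained binary issues.

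Masařík et al. (2024) and Skowron (2026) allow general constraints, but their axioms let the entitlement itself shrink with the constraint. Fain et al. (2018) use local search on a smoothed Nash welfare to approximate the core under matroid, and in particular public-decision, constraints. For *independent* blocks of at most $c$ issues, their result gives a loss of about $2c$. It does not cover implications between blocks.

Our proofs follow the pattern of these local search arguments, which sum the effects of the available moves. Our score extends the Sainte-Laguë weights $1,\frac13,\frac15,\dots$ (see Brill et al., 2018) by the series that Lu et al. (2023) use to interpolate harmonic numbers. Reversible constraints are built from the 0/1/all constraints of Cooper et al. (1994). Lemma 4 is in the spirit of the fact that local medians in median graphs are global (Bandelt and Barthélemy, 1984). The main new step is Lemma 7, which weights moves of unequal sizes so as to obtain the exact constant.

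## 3 The Model

There are voters $N=\{1,\dots,n\}$ and $m$ issues. Issue $t$ has a finite domain $D_t$ with $|D_t|\ge2$, and is *binary* if $|D_t|=2$. A *decision* is a pair $(t,d)$ with $d\in D_t$. An *outcome* $w$ picks a value $w_t$ for each issue, and we identify it with its set of $m$ decisions. A *constraint* $\mathcal C$ is a set of feasible outcomes. To avoid trivialities we assume $|\mathcal C|\ge2$.

Voter $i$ submits an outcome $b_i$ as her ballot and has *satisfaction* $u_i(w)=|b_i\cap w|$. The ballots are *consistent* if they all lie in $\mathcal C$. We write $w[S\leftarrow b]$ for the outcome that follows $b$ on the issues in $S$ and $w$ elsewhere.

### 3.1 Justified Representation

A non-empty group $N'\subseteq N$ is *$T$-agreeing* if its ballots coincide on the set of issues $T$. Its *share* is $\gamma=|N'|/n$. It has a *deviation* from $w$ on a non-empty set $S\subseteq T$ if its members disagree with $w$ on every issue of $S$ and $w[S\leftarrow b_i]\in\mathcal C$ for $i\in N'$.

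**Definition 1** (Chingoma et al., 2024). A feasible outcome $w$ provides *$\alpha$-$\mathrm{agrEJR}_{\mathcal C}$-$\beta$* if every $T$-agreeing group that has a deviation on at most $\gamma|T|$ issues of $T$ contains a voter $i$ with $u_i(w)\ge\alpha\gamma|T|-\beta$.

We call $\alpha\in(0,1]$ the *factor* and $\beta\ge0$ the *loss*, and omit $\alpha$ when it equals $1$.

### 3.2 Implication Constraints

Throughout, $\mathcal C$ is given by a set $\mathrm{Imp}$ of implications $\sigma\to\tau$ between decisions. An outcome is feasible if it contains $\tau$ whenever it contains $\sigma$. For a feasible $w$, Chingoma et al. define a digraph $G_w$ on the decisions. Each implication $(x,d)\to(y,e)$ contributes:

1. the arc from $(x,d)$ to $(y,e)$, if $w_y\ne e$;
2. the arcs from $(y,e')$ to $(x,d')$ for all $e'\ne e$ and $d'\ne d$, if $w_x=d$.

Let $R_w(\sigma)$ be the set of decisions reachable from $\sigma$ in $G_w$, including $\sigma$.

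**Definition 2.** For $k\ge2$, the constraint is *$k$-restrictive* if $|R_w(\sigma)|\le k$ for all feasible $w$ and all $\sigma$. It has *reach at most $r$* if every such set involves at most $r$ issues.

A $k$-restrictive constraint has reach at most $k$. The original definition asks that $\max_\sigma|R_w(\sigma)|$ equal $k$ for every feasible $w$. Our positive results need only the inequality, and we explain below why the negative ones also hold with equality.

**Lemma 1.** *Let the reach be at most $r$, and let $w,b\in\mathcal C$ differ exactly on the set of issues $\Delta$. There are sets $S_t\subseteq\Delta$, for $t\in\Delta$, with $t\in S_t$, $|S_t|\le r$ and $w[S_t\leftarrow b]\in\mathcal C$, such that every issue lies in at most $r$ of them.*

*Proof.* For $x,y\in\Delta$, write $x\Rightarrow y$ if $\mathrm{Imp}$ contains $(x,b_x)\to(y,b_y)$ or $(y,w_y)\to(x,w_x)$. Let $S_t$ consist of the issues reachable from $t$ under $\Rightarrow$. If $x\Rightarrow y$, then $G_w$ has an arc from $(x,b_x)$ to $(y,b_y)$, and $G_b$ has an arc from $(y,w_y)$ to $(x,w_x)$. This gives both bounds.

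Suppose that $w[S_t\leftarrow b]$ violates $(x,d)\to(y,e)$. Since $w$ and $b$ satisfy this implication, both issues lie in $\Delta$ and exactly one lies in $S_t$. If it is $x$, then $d=b_x$ and $e=b_y$, so $x\Rightarrow y$. If it is $y$, then $d=w_x$ and $e=w_y$, so $y\Rightarrow x$. Both cases contradict the definition of $S_t$. ∎

## 4 Justified Representation under Reversible Constraints

### 4.1 Reversibility and Bundles

**Definition 3.** The set $\mathrm{Imp}$ is *reversible* if, for each $(x,d)\to(y,e)$ in $\mathrm{Imp}$ and each $e'\in D_y\setminus\{e\}$, it contains some implication $(y,e')\to(x,d')$ with $d'\ne d$.

On binary issues, adding contrapositives makes any implication set reversible without changing $\mathcal C$. On larger domains, reversible sets can express any conjunction of clauses "$x=d$ or $y=e$" and of bijections between domains.

In this section $\mathrm{Imp}$ is reversible, and we view it as a digraph on the decisions. Reversibility has the following immediate consequence for every feasible $w$:

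$$\text{if }(x,d)\to(y,e)\text{ is in Imp and }w_y\ne e,\text{ then }(y,w_y)\to(x,w_x)\text{ is in Imp.}\tag{1}$$

A set $P$ of decisions is *conflict-free* if it has at most one decision per issue. We then write $w[P]$ for the result of overwriting $w$ with $P$.

**Lemma 2.** *If $w$ is feasible and $P$ is conflict-free and closed under implications, then $w[P]$ is feasible.*

*Proof.* Take an implication $(x,d)\to(y,e)$ with $(x,d)\in w[P]$. If $(x,d)\in P$, then $(y,e)\in P$. Otherwise $P$ has no decision on $x$, so $w_x=d$ and $w_y=e$. If $P$ contained $(y,e')$ with $e'\ne e$, reversibility would put a decision on $x$ into $P$. Hence $(y,e)\in w[P]$. ∎

**Definition 4.** A *bundle* is a strongly connected component of $\mathrm{Imp}$ that is contained in some feasible outcome, but not in all of them. Let $c$ be the largest size of a bundle. Let $c'$ be the largest size of a bundle that involves no binary issue, or $0$ if there is none.

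A feasible outcome contains all of a bundle or none of it. By Lemma 2, a decision belongs to some feasible outcome exactly when the decisions reachable from it are conflict-free. Hence the bundles, $c$ and $c'$ can be computed in polynomial time.

**Example 1.** Take binary issues with the prerequisites $(t,1)\to(t+1,1)$ for $t<m$, together with their contrapositives. Starting from the all-zero outcome, accepting issue $1$ forces every other issue, so $k\ge m$ and a loss of $k-1$ says almost nothing. Yet all bundles are singletons, so $c=1$ and $c'=0$. △

**Lemma 3.** *If some implication set defining $\mathcal C$ has reach at most $r$, then $c\le r$. If the reversible set $\mathrm{Imp}$ is $k$-restrictive, then also $c'\le k/2$.*

*Proof.* Let $Q$ be a bundle, and take feasible outcomes $b\supseteq Q$ and $w$ with $w\cap Q=\emptyset$. For an issue $t$ of $Q$, the outcome $w[S_t\leftarrow b]$ of Lemma 1 is feasible and meets $Q$, so it contains $Q$. Thus $|Q|\le|S_t|\le r$.

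For the second claim, let $Q$ involve no binary issue. As $k\ge2$, we may assume $|Q|\ge2$. By (1), each implication inside $Q$ from issue $x$ to issue $y$ gives $G_w$ all arcs from $(x,d)$ to $(y,e)$ with $d\ne w_x$ and $e\ne w_y$. Since $Q$ is strongly connected, $R_w(\sigma)$ contains at least $2|Q|$ decisions for each $\sigma\in Q$. ∎

Many decisions that a group wants may share one prerequisite, so the group may have very few deviations. The next lemma compensates for this. A voter who opposes the prerequisite must already be satisfied on every issue that depends on it.

**Lemma 4.** *Let the ballots be consistent, let $w\in\mathcal C$, and let $N'$ be a non-empty group. The set $L=\big(\bigcap_{i\in N'}b_i\big)\setminus w$ can be partitioned into sets $L_1,\dots,L_p$, each containing a bundle $Q_j$, such that:*

1. *$w[Q_j]$ is feasible;*
2. *any voter who agrees with $w$ on some issue of $Q_j$ agrees with $w$ on all issues of $L_j$.*

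*Proof.* Both $P=\bigcap_{i\in N'}b_i$ and $w$ are closed under implications. So a path starting in $L$ stays in $P$, and once it enters $w$ it stays in $w$. In particular, $L$ is a union of bundles. Let $Q_1,\dots,Q_p$ be those bundles in $L$ from which no decision of $L$ outside the bundle is reachable. Assign each decision of $L$ to some $Q_j$ that it reaches. This defines the sets $L_j\supseteq Q_j$.

The decisions reachable from $Q_j$ form a closed subset of the conflict-free set $P$, and those outside $Q_j$ already belong to $w$. So Lemma 2 gives the first claim.

For the second, take $\sigma\in L_j$ on issue $x$ and $\tau\in Q_j$ on issue $y$. There is a path from $\sigma$ to $\tau$, and it avoids $w$. Applying (1) to each of its arcs gives a path from $(y,w_y)$ to $(x,w_x)$. A consistent ballot that contains the former therefore contains the latter. ∎

### 4.2 The Rule

Put $s=(c+c')/2$ and, for real $u\ge0$,

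$$f(u)=\sum_{j\ge0}\left(\frac{c}{s+jc}-\frac{c}{u+s+jc}\right).$$

The function $f$ is increasing and concave, and $f(0)=0$. Telescoping gives

$$f(u+c)-f(u)=\frac{c}{u+s}.\tag{2}$$

For $c=c'=1$ this is the PAV score. For $c=1$ and $c'=0$ its increments are proportional to $1,\frac13,\frac15,\dots$

**Definition 5** (Bundle PAV). Let $\Phi(w)=\sum_{i\in N}f(u_i(w))$ and $\varepsilon=1/(8nm^2)$. Start from $w=b_1$. A *move* replaces $w$ by $w[Q]$, where $Q$ is a bundle and $w[Q]$ is feasible. In each round, estimate the change in $\Phi$ caused by each move to within $\varepsilon/4$. If some estimate is at least $3\varepsilon/4$, make such a move. Otherwise return $w$.

**Proposition 5.** *Given consistent ballots and a reversible implication set, Bundle PAV runs in polynomial time. No move from its output increases $\Phi$ by more than $\varepsilon$.*

*Proof.* The second claim is the stopping condition. By (2), $f(m)\le f(mc)\le2m$, so $0\le\Phi\le2nm$. Each move made gains at least $\varepsilon/2$, so there are at most $4nm/\varepsilon$ of them. Truncating the series after $J\ge2$ terms changes $f(u)$ by at most $m/(J-1)$ for $u\le m$. Hence the estimates can be computed in polynomial time. ∎

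### 4.3 The Guarantee

We first bound what a voter gains or loses in a move.

**Lemma 6.** *Let $0<g\le c$. For $u\ge0$,*

$$f(u+g)-f(u)\ge\frac{g}{u+s}.$$

*For $u\ge g$, the quantity $\lambda(u,g)=\big(f(u)-f(u-g)\big)/g$ satisfies*

$$\lambda(u,g)\le\frac1{u-(g-c')/2}\qquad\text{and}\qquad\lambda(u,g)\le\frac3{u+s}.$$

*Proof.* The first inequality follows from (2) and concavity. For the second, put $a_j=u+s-g/2+jc$, so that $a_j>c/2$. Then

$$\lambda(u,g)=\sum_{j\ge0}\frac{c}{a_j^2-g^2/4}\le\sum_{j\ge0}\left(\frac1{a_j-c/2}-\frac1{a_j+c/2}\right)=\frac1{a_0-c/2}=\frac1{u-(g-c')/2}.$$

We turn to the third. If $u\ge c$, then $u+s\ge3c/2$, and the second inequality gives $\lambda(u,g)\le1/(u+s-c)\le3/(u+s)$. If $u<c$, the first inequality and $c\le2s$ give

$$f(u)\le f(c)-\frac{c-u}{u+s}=\frac{u(c+s)}{s(u+s)}\le\frac{3u}{u+s},$$

and $\lambda(u,g)\le f(u)/u$ by concavity. ∎

In the usual analysis of PAV, each voter loses at most $1$ in total over all moves. With our smaller shift $s$ she can lose more. We repair this by giving large moves slightly less weight, and by counting her gains on the binary issues where she sides with the group.

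**Lemma 7.** *Let $v_1,\dots,v_p>0$, let $0\le h_j\le v_j$, and put $h=\max_jh_j$. There are weights $\theta_j>0$ with $\sum_j\theta_j=\sum_jv_j-h/2$ that have the following property. Let $A\subseteq\{1,\dots,p\}$, $u\ge\sum_{j\in A}v_j$ and $\rho>0$. Suppose that, for $j\in A$, the numbers $\lambda_j\ge0$ satisfy $\lambda_j(u-h_j/2)\le1$ and $\lambda_j\le3\rho$. Then, with $B=\{j\notin A:h_j>0\}$,*

$$\sum_{j\in A}\theta_j\lambda_j\le1+\rho\sum_{j\in B}\theta_j.$$

*Proof.* If $h=0$, take $\theta_j=v_j$. Otherwise we may assume $h=1$, by dividing $v_j,h_j,\theta_j,u$ by $h$ and multiplying $\lambda_j,\rho$ by $h$. Put

$$z=\sum_jv_jh_j\ge1,\qquad\theta_j=v_j\Big(1-\frac{h_j}{2z}\Big).$$

These weights are positive and have the required sum.

Assume $A\ne\emptyset$, as the claim is otherwise trivial. Write $z=z_A+z_B$ for the contributions of $A$ and $B$ to $z$, and let $v_B=\sum_{j\in B}v_j$. Since $h_j\le\min(1,v_j)$,

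$$z_A\le\min(u,u^2),\qquad z_B\le\min(v_B,v_B^2).\tag{3}$$

By assumption, $\sum_{j\in A}\lambda_jv_j\big(1-\frac{h_j}{2u}\big)\le\sum_{j\in A}v_j/u\le1$. Hence

$$\sum_{j\in A}\theta_j\lambda_j-1\le\Big(\frac1{2u}-\frac1{2z}\Big)\sum_{j\in A}\lambda_jv_jh_j.$$

If $u\ge z$, we are done. If $u<z$, the right side is at most $3\rho z_A(z-u)/(2uz)$. As $\sum_{j\in B}\theta_j=v_B-z_B/(2z)$, it remains to prove

$$\Lambda:=\frac{3z_A(z-u)}{u}+z_B\le2zv_B.$$

From $z_A\le u$ we get $z-u\le z_B$ and therefore $\Lambda\le4z_B$. We now use (3) in three cases.

- If $z\ge2$, then $2zv_B\ge4z_B$.
- If $z_A\ge1$, then $2zv_B\ge2(1+z_B)\sqrt{z_B}\ge4z_B$.
- Otherwise $1\le z<2$ and $z_A<1$. An index with $h_j=1$ contributes at least $1$ to $z$, so it lies in $B$ and $z_B\ge1$. Also $\frac34z^2\le2z-1$ on $[1,2]$. Thus
$$\Lambda\le3u(z-u)+z_B\le\tfrac34z^2+z_B\le(2z-1)z_B+z_B\le2zv_B.\qquad∎$$

We can now prove our main result.

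**Theorem 8.** *Let the ballots be consistent with a reversible constraint, and let $w$ be returned by Bundle PAV. Every $T$-agreeing group $N'$ with share $\gamma$ satisfies*

$$\frac1{|N'|}\sum_{i\in N'}u_i(w)\ \ge\ \gamma|T|-\frac{c+c'}2+\gamma c'.$$

*Proof.* Write $u_i=u_i(w)$ and $n'=|N'|$, and let $\bar u$ be the group's average satisfaction. Take $L$, $L_j$ and $Q_j$ from Lemma 4. Every member has satisfaction at least $|T|-|L|$, so $|L|\ge|T|-\bar u$. If $L$ is empty, the claim follows because $\gamma c'\le s$.

Otherwise put $v_j=|L_j|$, $g_j=|Q_j|$ and $h_j=\max(g_j-c',0)$. Let $\theta_j$ be the weights of Lemma 7 and $\Theta$ their sum. Since $h_j\le c-c'$,

$$|T|-\bar u-\frac{c-c'}2\le\Theta\le m.\tag{4}$$

Define $\delta_{ij}=\big(f(u_i(w[Q_j]))-f(u_i)\big)/g_j$. By Lemma 4 and Proposition 5, $\sum_{i\in N}\delta_{ij}\le\varepsilon$ for each $j$. We bound $\sum_j\theta_j\delta_{ij}$ for each voter.

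*A member of $N'$* gains $g_j$ in move $j$. By Lemma 6, $\sum_j\theta_j\delta_{ij}\ge\Theta/(u_i+s)$.

*For any other voter $i$*, let $A$ be the set of those $j$ for which she agrees with $w$ on some issue of $Q_j$. By Lemma 4, $u_i\ge\sum_{j\in A}v_j$, and $\delta_{ij}=-\lambda(u_i,g_j)$ for $j\in A$. For $j\notin A$ she loses nothing, so $\delta_{ij}\ge0$.

If $j\notin A$ and $h_j>0$, then $g_j>c'$, so $Q_j$ involves a binary issue. She disagrees with $w$ on that issue, so her ballot meets $Q_j$ and hence contains it. In this case $\delta_{ij}\ge\rho:=1/(u_i+s)$. By Lemma 6, the numbers $\lambda_j=\lambda(u_i,g_j)$ meet the conditions of Lemma 7. Therefore $\sum_j\theta_j\delta_{ij}\ge-1$.

Summing over all voters and using the convexity of $1/(u+s)$, we obtain

$$\frac{n'\Theta}{\bar u+s}\le\sum_{i\in N'}\frac{\Theta}{u_i+s}\le n-n'+\varepsilon m.$$

Multiply by $\bar u+s$, which is at most $2m$, and apply (4):

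$$n'\Big(|T|-\bar u-\frac{c-c'}2\Big)\le(n-n')(\bar u+s)+2\varepsilon m^2.$$

This rearranges to

$$Z:=n\bar u-n'(|T|+c')+ns\ge-2\varepsilon m^2=-\frac1{4n}.$$

The number $2n'Z$ is an integer and is at least $-1/2$. Hence $Z\ge0$, which is the claim. ∎

Some member of a group is at least as satisfied as the average, so Theorem 8 and Lemma 3 give the following.

**Corollary 9.** *For consistent ballots, Bundle PAV computes in polynomial time an outcome that provides $\mathrm{agrEJR}_{\mathcal C}$-$\beta$, where:*

1. *for any implication constraint on binary issues, $\beta=c/2$, which is at most $k/2$ if the constraint is $k$-restrictive;*
2. *for a reversible implication set on arbitrary domains, $\beta=(c+c')/2-c'/n$, which is less than $c$, and is at most $3k/4$ if the set is $k$-restrictive.*

In both cases the loss is strictly below $k-1$ for every $k\ge3$. For $k=2$, the first bound is at most $k-1$. The second can approach $3/2$, so in that one case we do not recover the value $k-1$.

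Neither $c/2$ for binary issues nor $c$ for arbitrary domains can be lowered.

**Proposition 10.** *For all $c\ge1$ and $q\ge2$, there is an instance with consistent ballots, domains of size $q$, and a reversible constraint with bundles of size $c$ and reach $c$, in which no outcome provides $\mathrm{agrEJR}_{\mathcal C}$-$\beta$ for any $\beta<c(1-1/q)$. For $q=2$ and $c\ge2$, the constraint is $c$-restrictive.*

*Proof.* Take $2q-1$ blocks of $c$ issues with domain $\{1,\dots,q\}$. Within a block, include $(x,d)\to(y,d)$ for all distinct issues $x,y$ and all values $d$. There are $q$ voters, and voter $i$ chooses $i$ everywhere.

In any feasible outcome some voter wins at most one block, so her satisfaction is at most $c$. Her entitlement is $(2q-1)c/q=c+c(1-1/q)$. Any block that she loses is a deviation of size $c$, which does not exceed this entitlement.

Finally, every set $R_w(\sigma)$ stays inside one block. For $q=2$ and $\sigma\notin w$ it has exactly $c$ elements, and for $\sigma\in w$ it has one. ∎

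The rule can also protect groups that agree on nothing, in the sense of the additive core of Fain et al. (2018). Note that Proposition 5 and Lemma 6 remain valid when the parameter $c'$ is raised to $c$.

**Proposition 11.** *Let the ballots be consistent with a reversible constraint, and let $w$ be returned by Bundle PAV with $c'$ set to $c$. For every outcome $v$, feasible or not, every non-empty group $N'$ contains a voter with $u_i(w)\ge\frac{|N'|}{n}u_i(v)-c$.*

*Proof.* Write $u_i=u_i(w)$, and let $N(t,d)$ be the set of voters choosing $d$ on issue $t$. We claim that, for every $t$,

$$\sum_{i\in N(t,v_t)}\frac1{u_i+c}\le\sum_{i\in N(t,w_t)}\frac1{u_i}+\varepsilon.$$

This is clear if $v_t=w_t$ or $N(t,v_t)=\emptyset$. Otherwise apply Lemma 4 to the group $N(t,v_t)$, and let $(t,v_t)\in L_j$. The move to $w[Q_j]$ benefits this whole group and harms only members of $N(t,w_t)$. The claim then follows from Lemma 6 and Proposition 5.

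Summing over $t$ gives $\sum_{i\in N}u_i(v)/(u_i+c)\le n+\varepsilon m$. If the proposition failed for $N'$, integrality would give $|N'|u_i(v)\ge n(u_i+c)+1$ for each of its members. The sum would then be at least $n+1/(2m)$, which exceeds $n+\varepsilon m$. ∎

## 5 Beyond Reversibility and Consistency

The argument given for Greedy MeCorA counts many deviations inside $T$ and adds up their prices. In general, however, the forced changes can overlap and can leave $T$. We now show that this gap cannot be closed. We use a standard property of random regular graphs (see Hoory et al., 2006), with a proof for completeness.

**Lemma 12.** *For $d\ge3$ and $0<\eta<1$, there is $\delta>0$ such that, for every even $M$, some $d$-regular loopless multigraph on $M$ vertices has the following property. Every set $U$ of at most $\delta M$ vertices spans at most $(1+\eta)|U|$ edges.*

*Proof.* Take the union of $d$ independent, uniformly random perfect matchings between two sides of size $M/2$. Fix $U$ with $|U|=a\le M/2$. At most $da$ edges start at the left vertices of $U$. Any $\ell$ given ones all end in $U$ with probability at most $(2a/M)^\ell$. So $U$ violates the property with probability at most $2^{da}(2a/M)^{(1+\eta)a}$.

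There are at most $(eM/a)^a$ sets of size $a$. The total failure probability is thus at most $\sum_{a\ge1}(e\,2^{d+2}\delta^\eta)^a$, which is below $1$ for small $\delta$. ∎

**Theorem 13.** *Let $r\ge8$ and $8/(r+1)<\alpha\le1$. There is a constant $k$ such that, for every $\beta$, some instance with consistent ballots and a $k$-restrictive constraint of reach at most $r$ has no outcome providing $\alpha$-$\mathrm{agrEJR}_{\mathcal C}$-$\beta$.*

*Proof.* Let $d=\lfloor r/2\rfloor-1\ge3$, so that $\alpha(1+d/2)>2$. Choose $\eta\in(0,1)$ with

$$(2+\eta)(1+\eta)+\eta<\alpha(1-\eta)(1+d/2).\tag{5}$$

Take $\delta$ from Lemma 12, and integers $q\ge1+\max(1/\delta,1/\eta)$ and $\nu\ge q^2d/(2\eta^2)$. The electorate consists of $q$ parties of $\nu$ voters each. Let $(V,E)$ be a graph from Lemma 12 on $M$ vertices. The issues are:

- an issue $x_v$ with domain $\{1,\dots,q\}$ for each vertex $v$;
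- an issue $y_{e,j}$ for each edge $e$ and party $j$, whose domain consists of a symbol $\star$ and the names of the voters outside party $j$;
- an unconstrained issue $a_0$ with domain $\{1,\dots,q\}$.

The implications are $(y_{e,j},\star)\to(x_v,j)$ for both endpoints $v$ of $e$. A voter of party $j$ chooses $j$ on $a_0$ and on every $x_v$. She chooses $\star$ on every $y_{e,j}$, and her own name on all remaining issues. These ballots are consistent.

*The constraint is restrictive.* Let $w$ be feasible. In $G_w$, a decision $(y_{e,j},\star)$ has arcs only to decisions on the two endpoints of $e$. A decision on $x_v$ has arcs only to names on issues $y_{e',j'}$ with $v\in e'$ and $j'=w_{x_v}$. Names have no outgoing arcs. So each $R_w(\sigma)$ involves at most $1+2+(2d-1)\le r$ issues. Every domain has at most $n=q\nu$ elements, so the constraint is $k$-restrictive for $k=rn$, independently of $M$.

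*Some group is under-represented.* Fix a feasible $w$ and let $U_j=\{v:w_{x_v}=j\}$. Some party $j\ne w_{a_0}$ has $|U_j|\le M/(q-1)\le\delta M$. The value $\star$ can appear on $y_{e,j}$ only if $e$ lies inside $U_j$. Apart from issues decided in her name, each member of party $j$ therefore has satisfaction at most

$$(2+\eta)|U_j|\le(2+\eta)(1+\eta)M/q.$$

At most $q|E|=qdM/2$ issues are decided in anyone's name. So at most $q^2d/(2\eta)\le\eta\nu$ voters are named more than $\eta M/q$ times. Let $N'$ be party $j$ without these voters. Each of its members has satisfaction at most $\big((2+\eta)(1+\eta)+\eta\big)M/q$.

This group has share at least $(1-\eta)/q$. It agrees on the set $T$ consisting of $a_0$, all $x_v$ and all $y_{e,j}$, and $|T|>(1+d/2)M$. It has a deviation on $\{a_0\}$, which is small enough for large $M$. By (5), every member falls short of $\alpha\gamma|T|$ by at least a fixed positive multiple of $M$. This exceeds $\beta$ for large $M$. ∎

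Taking $r=8$, $\alpha=1$ and $\beta=k-1$ shows that no rule has the guarantee stated for Greedy MeCorA on arbitrary domains. The conclusion survives if $\max_\sigma|R_w(\sigma)|$ must equal $k$ for every feasible $w$. Add $k$ binary issues that are forced to be equal and on which all voters agree. This enforces equality and raises each satisfaction by at most $k$.

The order $1/r$ in Theorem 13 is correct. Chingoma et al. state a factor of the form $2/(k+1)$ for their local search rule. The following bound is in terms of the reach and does not rely on their argument.

**Proposition 14.** *For consistent ballots and any implication constraint of reach at most $r$, some feasible outcome gives every $T$-agreeing group an average satisfaction of at least $\gamma|T|/r-r$.*

*Proof.* Define $f$ with $c=c'=r$, let $w$ maximise $\Phi$ over $\mathcal C$, and write $u_i=u_i(w)$. Apply Lemma 1 to $w$ and the ballot $b$ of a member of the group $N'$. Put $W=|T\cap\Delta|$, and consider the $W$ feasible outcomes $w[S_t\leftarrow b]$ with $t\in T\cap\Delta$.

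Suppose that voter $i$ gains $g$ issues and loses $\ell$ issues in one of them. Since $|g-\ell|\le r$, Lemma 6 shows that her score changes by at least $g/(u_i+r)-\ell/u_i$, where $0/0=0$. Each issue lies in at most $r$ sets $S_t$, so her changes sum to at least $-r$.

A member of $N'$ gains at least once in each of these outcomes, and never loses any of the $|T|-W$ issues of $T\setminus\Delta$. Her changes therefore sum to at least

$$\frac{W}{u_i+r}-r+\frac{r(|T|-W)}{u_i}\ge\frac{|T|}{u_i+r}-r.$$

By maximality of $w$, we get $\sum_{i\in N'}|T|/(u_i+r)\le rn$. Convexity gives the claim. ∎

Finally, consistency cannot be dropped, even for binary issues.

**Proposition 15.** *For all $\alpha>0$ and $\beta$, there is a binary instance with a $2$-restrictive constraint and inconsistent ballots in which no outcome provides $\alpha$-$\mathrm{agrEJR}_{\mathcal C}$-$\beta$.*

*Proof.* Leave one issue $a_0$ unconstrained, and impose $(x,1)\to(y,0)$ for all distinct $x,y$ among the other $m-1$ issues. A feasible $w$ accepts at most one such issue $y$. Every arc of $G_w$ ends at $(y,0)$, which has no outgoing arc, so the constraint is $2$-restrictive.

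Two voters accept all $m-1$ issues and disagree on $a_0$. The one who loses $a_0$ has a deviation on $\{a_0\}$ and satisfaction at most $1$. Her entitlement is $m/2$, and $m$ can be arbitrarily large. ∎

With the same padding as above, this also contradicts the factor $1/k$ that Chingoma et al. state for the method of equal shares on binary instances with arbitrary ballots.

## 6 Conclusion

For consistent ballots on binary issues, the optimal loss in $\mathrm{agrEJR}_{\mathcal C}$ under $k$-restrictive constraints is exactly $k/2$. It is attained in polynomial time, and only logical equivalences contribute to it. An additive guarantee persists on larger domains when the implications are reversible. For general implications it gives way to a factor of $\Theta(1/r)$.

Three questions remain open. The first is the exact loss for reversible constraints with a fixed domain size $q\ge3$, which lies between $c(1-1/q)$ and $c$. The second is the best factor for general implications, both its constant in terms of $r$ and its order in terms of $k$. The third is whether, for binary issues, a group's loss can be limited to half of the largest bundle on which that group agrees.
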